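# A short proof of the exact separation constants for testing in sup-norm and at a fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lepski and Tsybakov (2000) determined the exact separation constant for detecting a signal in Gaussian white noise when the alternative is separated from zero in sup-norm on $[0,1]$. Their theorem covers the Hölder classes of any order $\beta>0$ and the $\mathbf L_p$-Sobolev classes of integer order $\beta>1/p$. We give a short self-contained proof in the same generality. The test uses sums of squared increments of the observation over short windows, so neither optimal recovery kernels nor extrema of Gaussian processes are needed. The same lemmas give the exact constant for testing at a fixed interior point. We also show that one test, free of all parameters of the class, attains the sup-norm constant on each of these classes.

*Mathematics Subject Classification:* 62G10

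## 1. Introduction

Let the process $Y$ be observed on $[0,1]$, where

$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),$$

$W$ is a standard Wiener process, $0<\varepsilon<1$, and $f:\mathbf R\to\mathbf R$ is unknown. Write $\mathbf P_f$ for the law of $Y$. A test $T$ is a measurable function of $Y$ with values in $\{0,1\}$. Its error in testing $H_0:f=0$ on $[0,1]$ against $H_1:f\in\Lambda$ is

$$r_\varepsilon(\Lambda,T)=\mathbf P_0(T=1)+\sup_{f\in\Lambda}\mathbf P_f(T=0).$$

The alternatives will consist of smooth functions. Throughout the paper,

$$\text{either }\ p=\infty,\ \beta>0,\qquad\text{or }\ 1\le p<\infty,\ \beta\in\{1,2,\dots\},\ \beta p>1. \tag{1}$$

Let $l$ be the largest integer strictly below $\beta$, let $\alpha=\beta-1/p$, and put

$$\rho(f)=\sup_{x\ne y}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^{\beta-l}}\quad(p=\infty),\qquad\qquad \rho(f)=\|f^{(\beta)}\|_p\quad(p<\infty).$$

For $p<\infty$ we require $f^{(l)}$ to be locally absolutely continuous, and $\|\cdot\|_p$ is the norm of $\mathbf L_p(\mathbf R)$. For $L,C>0$ and $t_0\in(0,1)$, the two sets of alternatives are

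$$\Lambda^\infty_\varepsilon(C)=\Big\{f:\ \rho(f)\le L,\ \max_{[0,1]}|f|\ge C\big(\varepsilon^2\ln(1/\varepsilon)\big)^{\frac{\alpha}{2\alpha+1}}\Big\},$$

$$\Lambda^0_\varepsilon(C)=\Big\{f:\ \rho(f)\le L,\ f(t_0)\ge C\varepsilon^{\frac{2\alpha}{2\alpha+1}}\Big\}.$$

Fix $\gamma\in(0,1)$ and let $\Lambda_\varepsilon(C)$ be either of these sets. A number $C^*$ is the **exact separation constant** (ESC) if two conditions hold as $\varepsilon\to0$:

- $\liminf\,\inf_T r_\varepsilon(\Lambda_\varepsilon(C),T)\ge\gamma$ for every $C<C^*$;
- some family of tests $T_\varepsilon$ satisfies $\limsup r_\varepsilon(\Lambda_\varepsilon(C),T_\varepsilon)\le\gamma$ for every $C>C^*$.

The rate in the sup-norm problem for Hölder classes goes back to Ingster; see his survey (1993). Lepski (1993) found both constants for $p=\infty$, $\beta\le1$. Lepski and Tsybakov (2000) found them under (1), using a kernel estimator built from a truncated optimal recovery problem. Their proof studies the solution of that problem, the bias and the $\mathbf L_2$-modulus of continuity of the resulting kernel, and separate boundary kernels. It also invokes a bound on the supremum of a Gaussian process.

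For Hölder classes, with the maximum of $|f|$ taken away from the endpoints, Dümbgen and Spokoiny (2001) gave another proof, extended to several variables by Datta and Sen (2021). Their test does not need $L$, and they allow $C$ to approach $C^*$ as $\varepsilon\to0$. That proof uses the optimal recovery kernel for the given $\beta$ and a chaining theorem for multiscale statistics. The same kernel gives the exact constant in the recent work of Brutsche and Riepl (2026) on volatility.

Here we use no kernel. Among $n$ standard Gaussian vectors of dimension $k=o(\ln n)$, the largest length is at most about $\sqrt{2\ln n}$, just as for $k=1$. It is therefore enough to measure the energy of the signal in short windows, without looking for its least favourable shape. Only the minimal energy of a peak enters the proof. The probabilistic part of the upper bound becomes a chi-square tail inequality and a union bound.

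The closest antecedent of our test is in Cai and Yuan (2014). They scan with sums of squared bin averages, and show that ignorance of the shape of a signal segment of logarithmic length does not affect the *rate* of detection. We use this idea at the level of constants. Our lower bound is the standard one, with disjoint peaks and a truncated likelihood ratio (see Ingster (1993), Ingster and Suslina (2003)). All the lemmas we need are proved below.

## 2. Main results

Both constants are expressed through

$$\kappa=\sup\{g(0):\ \|g\|_2\le1,\ \rho(g)\le1\},$$

which is the number $g^*(0)$ of Lepski and Tsybakov (2000). We shall not need the supremum to be attained.

We first define the test for the sup-norm problem. For an integer $n\ge16$ put

$$k=\Big\lfloor\frac{\ln n}{\ln\ln n}\Big\rfloor,\qquad\tau=(k\ln n)^{1/4}.$$

Then $\tau\ge\sqrt k$ and, as $n\to\infty$,

$$\sqrt k=o(\tau),\qquad\tau=o(\sqrt{\ln n}). \tag{2}$$

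For $1\le i\le n$ and $1\le j\le n-k+1$ set

$$X_i=\frac{\sqrt n}{\varepsilon}\Big(Y\big(\tfrac in\big)-Y\big(\tfrac{i-1}n\big)\Big),\qquad S_j=\big(X_j^2+\dots+X_{j+k-1}^2\big)^{1/2}.$$

The test $T_{\varepsilon,n}$ rejects $H_0$ if and only if

$$\max_jS_j>\sqrt{2\ln n}+\tau\qquad\text{or}\qquad\max(S_1,S_{n-k+1})>\tau .$$

The second condition takes care of the endpoints of $[0,1]$.

**Theorem 1.** *Assume (1) and let $L>0$. For every $\gamma\in(0,1)$, the ESC for the alternatives $\Lambda_\varepsilon^\infty(C)$ is*

$$C^*_\infty=\kappa\,L^{\frac1{2\alpha+1}}\Big(\frac4{2\alpha+1}\Big)^{\frac\alpha{2\alpha+1}}.$$

*More precisely, for each $C<C^*_\infty$,*

$$\liminf_{\varepsilon\to0}\ \inf_T\ r_\varepsilon(\Lambda^\infty_\varepsilon(C),T)\ge1, \tag{3}$$

*and, for any choice of integers $n=n(\varepsilon)\asymp\varepsilon^{-2/(2\alpha+1)}$ and each $C>C^*_\infty$,*

$$\lim_{\varepsilon\to0}r_\varepsilon(\Lambda^\infty_\varepsilon(C),T_{\varepsilon,n})=0. \tag{4}$$

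For the problem at a fixed point, let $\Phi$ be the standard normal distribution function. Define $q$ by $\Phi(q)=1-\gamma/2$, and put $\nu=(2\alpha+1)/(2\alpha)$.

**Theorem 2.** *Assume (1) and let $L>0$, $t_0\in(0,1)$, $\gamma\in(0,1)$. The ESC for the alternatives $\Lambda^0_\varepsilon(C)$ is*

$$C_0^*=\kappa\,L^{\frac1{2\alpha+1}}(2q)^{\frac{2\alpha}{2\alpha+1}}.$$

*Moreover, for each $C>0$,*

$$\lim_{\varepsilon\to0}\ \inf_T\ r_\varepsilon(\Lambda^0_\varepsilon(C),T)=2\Phi\big(-q\,(C/C_0^*)^\nu\big), \tag{5}$$

*and for small $\varepsilon$ the infimum is attained by a linear test.*

**Remark 1.** Theorem 1 contains the whole of Theorem 1 of Lepski and Tsybakov (2000), and (4) is the conclusion of their Theorem 2 for a different test. Theorem 2 gives the constant and the error bounds of their Theorem 3, again with a different test. We neither use nor reprove the optimality of their particular kernel statistics.

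## 3. Preliminary lemmas

The letter $c$ denotes positive constants depending only on $\beta$ and $p$. For an interval $I$, write $\|g\|_{2,I}$ for the norm of $\mathbf L_2(I)$. Put $\rho_I(g)=\|g^{(\beta)}\|_{\mathbf L_p(I)}$ if $p<\infty$, and $\rho_I(g)=\rho(g)$ if $p=\infty$. Note that $\alpha\ge l$, and that

$$|g^{(l)}(x)-g^{(l)}(y)|\le\rho_I(g)\,|x-y|^{\alpha-l},\qquad x,y\in I. \tag{6}$$

This is the definition of $\rho$ for $p=\infty$, and Hölder's inequality for $p<\infty$. We also use the scaling rule

$$\rho\big(\lambda g(b\,\cdot+x)\big)=|\lambda|\,b^\alpha\rho(g),\qquad b>0,\ \ \lambda,x\in\mathbf R. \tag{7}$$

### 3.1. The energy of a peak

We begin with a classical inequality of Landau–Kolmogorov type.

**Lemma 1.** *If $\rho(g)<\infty$ and $I$ is a closed interval of length 1, then*

$$\max_{0\le j\le l}\ \sup_I|g^{(j)}|\le c\big(\|g\|_{2,I}+\rho_I(g)\big).$$

*Proof.* Let $P$ be the Taylor polynomial of $g$ of degree $l$ at the left end of $I$. By (6) and integration, $|g^{(j)}-P^{(j)}|\le\rho_I(g)$ on $I$ for all $j\le l$. All norms on the polynomials of degree at most $l$ are equivalent, so

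$$\sup_I|P^{(j)}|\le c\|P\|_{2,I}\le c\big(\|g\|_{2,I}+\rho_I(g)\big).\qquad\square$$

Lemma 1 shows that $\kappa<\infty$, and a small smooth bump shows that $\kappa>0$. Also, if $\rho(g)\le1$ and $|g|\le1$ on a closed interval $J$ of length at least 1, then

$$|g(x)-g(y)|\le c\,|x-y|^{\min(\alpha,1)},\qquad x,y\in J. \tag{8}$$

Indeed, for $l=0$ this is (6), while for $l\ge1$ we have $\alpha\ge1$ and Lemma 1 bounds $g'$ on $J$.

Define the set of unit peaks and its minimal norm by

$$\mathcal G=\{g:\ g(0)=1,\ \rho(g)\le1\},\qquad m=\inf_{g\in\mathcal G}\|g\|_2 .$$

For $\lambda>0$, the map $g\mapsto\lambda g(\lambda^{-1/\alpha}\,\cdot)$ preserves $\rho$, multiplies $g(0)$ by $\lambda$, and multiplies $\|g\|_2$ by $\lambda^\nu$. Hence

$$m=\kappa^{-\nu}. \tag{9}$$

This is the renormalization of Donoho and Low (1992). The next lemma says that $m$ can be computed on a bounded interval. It corresponds to Lemma 2 of Lepski and Tsybakov (2000), for which they refer to the methods of Donoho and Low. Here one cutoff gives both of its parts.

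**Lemma 2.** *Let $0<\delta<1$.*

*(i) There is $R\ge1$ such that $\|g\|_{2,[-R,R]}\ge(1-\delta)m$ for all $g\in\mathcal G$.*

*(ii) There is a compactly supported $u\in\mathcal G$ with $\|u\|_2\le(1+\delta)m$.*

*Proof.* Fix a smooth function $\chi$ supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi(0)=1$. For a positive integer $R$ put $\chi_R=\chi(\cdot/R)$, so that $|\chi_R^{(i)}|\le c/R$ for $1\le i\le l+1$. We claim that there are numbers $\eta_R\to0$ such that

$$\rho(\chi_Rg)\le1+\eta_R\qquad\text{whenever }g\in\mathcal G\text{ and }\|g\|_{2,[-R,R]}\le2m. \tag{10}$$

Let $p<\infty$. Split $[-R,R]$ into $2R$ unit intervals $I$. Since $\sum_I\rho_I(g)^p\le1$, Lemma 1 and the Cauchy–Schwarz inequality give, for $j\le l$,

$$\|g^{(j)}\|_{\mathbf L_p[-R,R]}\le c\Big(\sum_I\|g\|_{2,I}+1\Big)\le c\sqrt R .$$

By the Leibniz formula,

$$\rho(\chi_Rg)\le\|g^{(\beta)}\|_p+\frac cR\sum_{j\le l}\|g^{(j)}\|_{\mathbf L_p[-R,R]}\le1+cR^{-1/2}.$$

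Let $p=\infty$, and put $\omega=\beta-l\in(0,1]$. By Lemma 1, the functions $g,\dots,g^{(l)}$ are bounded by $c$ on $[-R,R]$. So $(\chi_Rg)^{(l)}=\chi_Rg^{(l)}+w$ with $|w|,|w'|\le c/R$. A function bounded by $A$ whose derivative is bounded by $B$ has $\omega$-Hölder constant at most $(2A)^{1-\omega}B^\omega$. This constant is thus at most $c/R$ for $w$, and at most $cR^{-\omega}$ for $\chi_R$. For $|y|\le R$ and any $x$,

$$\begin{aligned}|(\chi_Rg^{(l)})(x)-(\chi_Rg^{(l)})(y)|&\le|g^{(l)}(x)-g^{(l)}(y)|+|g^{(l)}(y)|\,|\chi_R(x)-\chi_R(y)|\\&\le(1+cR^{-\omega})\,|x-y|^\omega .\end{aligned}$$

The left side vanishes if both points lie outside $[-R,R]$. Hence $\rho(\chi_Rg)\le1+cR^{-\omega}$, and (10) is proved.

For $g$ as in (10), put $s=(1+\eta_R)^{1/\alpha}$ and $u=(\chi_Rg)(\cdot/s)$. Then $u$ has compact support, $u\in\mathcal G$ by (7), and

$$m\le\|u\|_2\le\sqrt s\,\|g\|_{2,[-R,R]}. \tag{11}$$

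As $R\to\infty$ we have $s\to1$. This gives (i), which is trivial for the $g\in\mathcal G$ not covered by (10). To get (ii), apply (11) with large $R$ to some $g\in\mathcal G$ with $\|g\|_2\le(1+\delta/2)m$. $\square$

### 3.2. Length of a Gaussian vector

The following inequality is standard.

**Lemma 3.** *If $\xi$ is a standard normal vector in $\mathbf R^k$ and $x\ge0$, then $\mathbf P(|\xi|>\sqrt k+x)\le e^{-x^2/2}$.*

*Proof.* Put $y=\sqrt k+x$ and $\lambda=1-k/y^2$. Markov's inequality for $e^{\lambda|\xi|^2/2}$ bounds the probability by

$$(1-\lambda)^{-k/2}e^{-\lambda y^2/2}=(1+x/\sqrt k)^k\,e^{-x\sqrt k-x^2/2}\le e^{-x^2/2}.\qquad\square$$

## 4. Proofs of Theorems 1 and 2

Let $a$ be the separation level in the definition of $\Lambda_\varepsilon^\infty(C)$ or $\Lambda_\varepsilon^0(C)$, and put

$$h=(a/L)^{1/\alpha},\qquad\mu=a\sqrt h/\varepsilon .$$

By (7), the function $f=a\,g((\cdot-t)/h)$ has $\rho(f)=L\rho(g)$ and $\|f\|_2/\varepsilon=\mu\|g\|_2$. Conversely,

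$$\rho(f)\le L,\quad|f(t)|\ge a\qquad\Longrightarrow\qquad f(t+h\,\cdot)/f(t)\in\mathcal G. \tag{12}$$

By (9), $\mu m=\varepsilon^{-1}\big(a/(\kappa L^{1/(2\alpha+1)})\big)^\nu$. In the sup-norm problem this reads

$$\mu m=\Big(\frac C{C^*_\infty}\Big)^\nu\sqrt{\frac{4\ln(1/\varepsilon)}{2\alpha+1}}\ \sim\ \Big(\frac C{C^*_\infty}\Big)^\nu\sqrt{2\ln(1/h)}. \tag{13}$$

In the problem at a fixed point it reads

$$\mu m=2q\,(C/C_0^*)^\nu. \tag{14}$$

Theorem 1 follows from (3) and (4), which we prove in turn.

**Proof of (3).** Choose $\delta\in(0,1)$ and $\lambda$ such that $(1+\delta)(C/C^*_\infty)^\nu<\lambda<1$. Take $u$ from Lemma 2(ii), with support in $[-D,D]$. Let $N=\lfloor1/(2Dh)\rfloor$ and

$$f_i(t)=a\,u\big(t/h-(2i-1)D\big),\qquad i=1,\dots,N.$$

These functions belong to $\Lambda_\varepsilon^\infty(C)$ and are supported in non-overlapping subintervals of $[0,1]$. Thus

$$d\mathbf P_{f_i}/d\mathbf P_0=\exp(\sigma\zeta_i-\sigma^2/2),\qquad\sigma=\mu\|u\|_2,$$

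where the $\zeta_i$ are independent standard normal variables under $\mathbf P_0$.

Put $b=\lambda\sqrt{2\ln N}$. Since $\ln N\sim\ln(1/h)$, (13) gives $b-\sigma\to\infty$. Let $Z$ be the average of the truncated likelihood ratios

$$Z_i=\exp(\sigma\zeta_i-\sigma^2/2)\,I\{\zeta_i\le b\}.$$

We have $Z_i\le\exp(\sigma b-\sigma^2/2)\le\exp(b^2/2)=N^{\lambda^2}$. Therefore

$$\mathbf E_0Z=\Phi(b-\sigma)\to1,\qquad\mathbf{Var}_0Z\le N^{-1}\mathbf E_0Z_1^2\le N^{\lambda^2-1}\to0 .$$

For every test $T$,

$$r_\varepsilon(\Lambda^\infty_\varepsilon(C),T)\ge\mathbf E_0\big[T+(1-T)Z\big]\ge\mathbf E_0\min(1,Z)\ge1-\mathbf E_0|Z-1|.$$

The right side does not depend on $T$ and tends to 1. $\square$

**Proof of (4).** Put $\pi_n=\exp(-(\tau-\sqrt k)^2/2)$. By (2), $\pi_n\to0$. Under $\mathbf P_f$ the variables $X_i-\mathbf E_fX_i$ are independent and standard normal. Lemma 3 and the union bound give

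$$\mathbf P_0(T_{\varepsilon,n}=1)\le n\exp\Big(-\tfrac12\big(\sqrt{2\ln n}+\tau-\sqrt k\big)^2\Big)+2\pi_n\le3\pi_n. \tag{15}$$

Now let $f\in\Lambda^\infty_\varepsilon(C)$. Let $\bar f$ be the step function that equals the mean of $f$ on each bin $((i-1)/n,\,i/n]$. The mean vector of $(X_j,\dots,X_{j+k-1})$ has length

$$M_j=\varepsilon^{-1}\|\bar f\|_{2,I_j},\qquad\text{where }I_j=\big[\tfrac{j-1}n,\tfrac{j+k-1}n\big].$$

By the triangle inequality and Lemma 3, $\mathbf P_f(S_j<M_j-\tau)\le\pi_n$ for each $j$. So $\mathbf P_f(T_{\varepsilon,n}=0)\le\pi_n$ as soon as

$$\max_jM_j>\sqrt{2\ln n}+2\tau\qquad\text{or}\qquad\max(M_1,M_{n-k+1})>2\tau. \tag{16}$$

It remains to check that (16) holds for all $f\in\Lambda_\varepsilon^\infty(C)$ when $\varepsilon$ is small. All estimates below are uniform in $f$.

Choose $\delta\in(0,1)$ with $(1-\delta)(C/C^*_\infty)^\nu>1$, and take $R$ from Lemma 2(i). The choice of $n$ gives $nh\asymp(\ln n)^{1/(2\alpha+1)}$. Consequently

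$$nh\to\infty,\qquad nh=o(k),\qquad\ln n\sim\ln(1/h). \tag{17}$$

Let $t^*$ be a point where $|f|$ attains its maximum over $[0,1]$, and put

$$g(x)=\frac{f(t^*+hx)}{f(t^*)},\qquad\bar g(x)=\frac{\bar f(t^*+hx)}{f(t^*)},\qquad J=\{x:\ 0\le t^*+hx\le1\}.$$

Then $g\in\mathcal G$ by (12), and $|g|\le1$ on $J$, so (8) applies. The function $\bar g$ averages $g$ over subintervals of $J$ of length $1/(nh)\to0$. Hence $\bar g-g\to0$ uniformly on $J$. If $V\subset[-R,R]$ is an interval with $t^*+hV\subset I_j$, it follows that

$$M_j\ge\mu\|\bar g\|_{2,V}\ge\mu\big(\|g\|_{2,V}-o(1)\big). \tag{18}$$

*Interior case: $Rh\le t^*\le1-Rh$.* Take $V=[-R,R]$. By (17), the interval $t^*+hV$ has length at most $(k-1)/n$, so it lies in some $I_j$. Then (18), Lemma 2(i), (13) and (17) give

$$M_j\ge\big((1-\delta)(C/C^*_\infty)^\nu-o(1)\big)\sqrt{2\ln n}.$$

In view of (2), the first inequality of (16) holds.

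*Boundary case: $t^*<Rh$.* By (17), $[t^*,t^*+h]\subset I_1$. By (8), there is $x_0\in(0,1]$, depending only on $\beta$ and $p$, such that $g\ge1/2$ on $V=[0,x_0]$. Then (18) gives

$$M_1\ge\mu\big(\sqrt{x_0}/2-o(1)\big).$$

Since $\mu\asymp\sqrt{\ln n}$, (2) yields $M_1>2\tau$. The case $t^*>1-Rh$ is symmetric.

Thus $r_\varepsilon(\Lambda_\varepsilon^\infty(C),T_{\varepsilon,n})\le4\pi_n$ for all small $\varepsilon$. $\square$

**Proof of Theorem 2.** We use the classical nearest-point argument for a convex alternative (see Burnashev (1979), Ingster and Suslina (2003)). Let $v$ be the element of least norm in the $\mathbf L_2[0,1]$-closure of the convex set $\Lambda_\varepsilon^0(C)$, and put $d_\varepsilon=\|v\|_{2,[0,1]}/\varepsilon$.

The function $a\,u((\cdot-t_0)/h)$, with $u$ from Lemma 2(ii), shows that $d_\varepsilon\le(1+\delta)\mu m$. Once $[t_0-Rh,t_0+Rh]\subset[0,1]$, (12) and Lemma 2(i) show that $d_\varepsilon\ge(1-\delta)\mu m$. Since $\delta$ is arbitrary, (14) gives

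$$d_\varepsilon\to2q\,(C/C_0^*)^\nu .$$

In particular, $v\ne0$ for small $\varepsilon$. Convexity gives $\int_0^1vf\ge\int_0^1v^2$ for all $f\in\Lambda^0_\varepsilon(C)$. Hence each of the two error probabilities of the linear test

$$I\Big\{\int_0^1v\,dY\ge\frac12\int_0^1v^2\Big\}$$

is at most $\Phi(-d_\varepsilon/2)$. Conversely, by the Neyman–Pearson lemma, every test satisfies

$$\mathbf P_0(T=1)+\mathbf P_f(T=0)\ge2\Phi\big(-\|f\|_{2,[0,1]}/(2\varepsilon)\big).$$

Taking the supremum over $f\in\Lambda^0_\varepsilon(C)$, we find that the minimax error equals $2\Phi(-d_\varepsilon/2)$. This proves (5).

The limit in (5) is at least $\gamma$ for $C\le C_0^*$, and equals $\gamma$ at $C=C_0^*$. The sets $\Lambda^0_\varepsilon(C)$ decrease as $C$ grows, so the linear test built for $C_0^*$ has limiting error at most $\gamma$ for every $C\ge C_0^*$. Thus $C_0^*$ is the ESC. $\square$

## 5. An extension to unknown smoothness

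The test in Theorem 1 depends on the class only through $n$. This dependence can be removed. For $\ln(1/\varepsilon)\ge16$ put

$$T_\varepsilon^{\rm ad}=\max\big\{T_{\varepsilon,n}:\ n\text{ is a power of }2,\ \ \ln(1/\varepsilon)\le n\le\varepsilon^{-2}\big\}.$$

**Theorem 3.** *For each fixed $(\beta,p)$ satisfying (1), each $L>0$ and each $C>C^*_\infty$,*

$$\lim_{\varepsilon\to0}r_\varepsilon(\Lambda^\infty_\varepsilon(C),T^{\rm ad}_\varepsilon)=0 .$$

*Proof.* For small $\varepsilon$, the range of $n$ contains a power of 2 within a factor 2 of $\varepsilon^{-2/(2\alpha+1)}$. By (4), the error of the second type tends to zero.

By (15), the error of the first type is at most $3\sum\pi_{2^i}$, where the sum is over all $i$ with $2^i\ge\ln(1/\varepsilon)$. Since $(\tau-\sqrt k)^2\sim\ln n/\sqrt{\ln\ln n}$, we have $\pi_{2^i}\le e^{-\sqrt i}$ for large $i$. The sum is therefore the tail of a convergent series, and it tends to zero. $\square$

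The tests with exact constants cited in Section 1 all require knowledge of $\beta$. We have not found Theorem 3 in the literature.
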